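# Low Rank plus Sparse Decomposition of Generically Oriented Matrices with Coherent Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized methods for low rank plus sparse decomposition need at least one incoherent side, and their sample size grows with its coherency. We show that when the column and row spaces are paired generically, coherency can be replaced by a parameter $\Lambda$ that is often far smaller. It exceeds a constant multiple of the rank $r$ only if the rows and the columns thin out abruptly at the same dimension. Given $r$ and $m\ge\max(r,\Lambda)$, an alternating sampler recovers the low rank component exactly, with high probability, from $O(m\log^4N)$ rows and columns in $\tilde O(Nm^2)$ exact arithmetic operations. Here $N$ is the larger dimension, and the errors have arbitrary fixed values and a Bernoulli support of rate at most $c/(m\log^2N)$. Both coherency parameters may be as large as $cN/(r\log^4N)$ for square matrices. The sample size is minimax optimal up to logarithmic factors, and the $O(\log N)$ rounds of sampling are optimal up to a factor $\log\log N$. For uncorrupted Gaussian matrices with any nonsingular row and column covariances, three rounds and $\tilde O(k)$ rows and columns attain the best rank-$k$ error within a constant factor, with probability $0.9$.

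## I. Introduction

Consider a data matrix $D\in\mathbb R^{N_1\times N_2}$ of the form
$$D=L+S,\tag{1}$$
where $L$ is a low rank (LR) matrix of rank $r$ and $S$ is sparse. Convex programming separates the two components when $L$ is incoherent [2], [3], but it uses every entry of $D$. Rahmani and Atia [1] work instead with a few sampled rows and columns. They observe that clustered data is coherent, and they use a uniform sample from the well distributed side of the matrix to locate the informative part of the other side.

When both sides are clustered, there is no well distributed side to start from. For this case, Algorithm 4 of [1] alternates between selecting rows and selecting columns. It succeeds in experiments, but no guarantee is given, and the sampled rank may stall below $r$. This paper determines when alternation can succeed, how many samples it needs, and how many rounds.

**Contributions:** We consider matrices with an arbitrary column space (CS) and row space (RS), paired in a way that avoids a set of measure zero. We assume that every direction is carried by polylogarithmically many rows and columns.

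- Theorem 6 gives exact decomposition from $\tilde O(r+\Lambda)$ rows and columns, at Bernoulli error rates up to $1/\tilde O(r+\Lambda)$. Always $\Lambda\le\mu r$, where $\mu$ is the coherency of either side. One can have $\Lambda=O(r)$ while $\mu r=N/\mathrm{polylog}\,N$ on both sides. The singular values of $L$ play no role.
- Theorem 7 shows that the sample size and the number of rounds are nearly optimal. On some profiles with $\Lambda=O(\log N)$, any fixed number of rounds requires polynomially many samples.
- Theorem 8 applies the same principle to uncorrupted, approximately LR Gaussian data, without any coherency assumption.

Theorem 6 does not reach a constant error rate, and it assumes exact arithmetic. The constants are not optimized, and no experiments are reported.

### A. Notation and definitions

Let $N=\max(N_1,N_2)\ge2$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors. A *line* is a row or a column. The submatrix of $D$ on rows $I$ and columns $J$ is $D_{IJ}$, and $D_{IJ}^+$ is its pseudoinverse.

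For a set $I$ of rows, $\mathrm{rk}(I)$ is the rank of those rows of $L$. We say that $I$ *spans* row $i$ if $\mathrm{rk}(I\cup\{i\})=\mathrm{rk}(I)$. Every definition and statement for rows has a counterpart for columns.

A *Bernoulli sample with rates $w$* contains each line $i$ independently with probability $w_i$. A *$w$-sample* is obtained by drawing $\theta$ uniformly from $[1,2]$ and then taking a Bernoulli sample with rates $\theta w$.

## II. Background and Related Work

### A. Exact LR plus sparse decomposition

If $U$ is an orthonormal basis of the CS, its coherency is $\mu_U=(N_1/r)\max_i\|U^Te_i\|^2$. The coherency $\mu_V$ of the RS is defined likewise. Principal Component Pursuit corrects a constant fraction of random errors under bounds on $\mu_U$, $\mu_V$ and a joint coherency parameter [2]. Under the planted clique hypothesis, the joint condition cannot simply be dropped for polynomial-time algorithms [4]. Clustered data can be handled if a suitable dictionary is available [5]. These methods read the whole matrix.

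### B. Randomized and adaptive approaches

The subsampling methods in [1], [6], [7] have sample sizes that grow with the coherency of at least one side. Their guarantees require error rates that decrease with the rank. For example, [1] assumes a uniformly random CS and a rate $O(1/(r+\log^2N))$.

For uncorrupted matrices, adaptivity removes the incoherence assumption on one side [8], [9]. The closest analysis of alternating selection is that of Cortinovis and Ying [10], which assumes a mixture of incoherent and sparse factors. The recent survey [11] describes alternation as a heuristic whose guarantees need incoherence or other structure. We know of no earlier guarantee of $\tilde O(r)$ lines for corrupted matrices with nearly maximal coherency on both sides.

Several tools below are borrowed. The profiles of Section III are Wei's generalized Hamming weights [12]. Repeatedly discarding the lines spanned by a random sample follows [13], [14]. Lemma 9 is a contraction argument in the style of Karger [13], as used for codes in [15]. Lemma 10 is a weighted form of the read-$k$ tail bound [17].

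## III. Non-uniform Distribution of Rows and Columns

For $0\le s<r$, let $a_s$ be the least number of rows of $L$ lying outside an $s$-dimensional subspace, and put $a_{-1}=N_1$. Define $b_s$ in the same way for columns, with $b_{-1}=N_2$. These *profiles* are strictly decreasing for $s\ge0$. Set
$$\Gamma=\max_{0\le s<r}\min\Big\{\frac{a_{s-1}}{a_s},\frac{b_{s-1}}{b_s}\Big\},$$
$$\Lambda=\max_{0\le s<r}\min\Big\{\frac{\min(N_1,ra_{s-1})}{a_s},\frac{\min(N_2,rb_{s-1})}{b_s}\Big\}.\tag{2}$$
Thus $\Gamma$ is large only if both profiles drop sharply at the same $s$.

We call $L$ *transversal* if
$$\operatorname{rank}L_{IJ}=\min(\mathrm{rk}(I),\mathrm{rk}(J))\quad\text{for all }I,J.\tag{3}$$

**Lemma 1.**

1. *For any $U\in\mathbb R^{N_1\times r}$ and $V\in\mathbb R^{N_2\times r}$ of rank $r$, the matrix $UGV^T$ is transversal for almost every $G\in\mathbb R^{r\times r}$.*
2. *Every $L$ satisfies $a_s\ge(r-s)N_1/(\mu_Ur)$ and $\Gamma\le\Lambda\le r\min(\Gamma,\mu_U,\mu_V)$.*

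Transversality therefore places no restriction on the CS or the RS. Two examples show how far $\Lambda$ can lie below $\mu r$.

*Gradually shrinking clusters.* Suppose the rows are nonzero and form $r$ independent one-dimensional clusters, whose sorted sizes fall by at most a factor of 2 at each step. Then $a_{s-1}\le3a_s$. Hence $\Lambda\le3r$, whatever the distribution of the columns.

*Abrupt drops at different dimensions.* Suppose all but $k$ rows lie in an $h$-dimensional subspace, and the rows are otherwise in general position. Then $a_{s-1}\le2a_s$ for $s\ne h$. If the columns have the same structure with a dimension $h'\ne h$, then $\Lambda\le2r$, however few the exceptional lines are.

**Assumption 1.** *$L$ is transversal, and $a_s,b_s\ge(r-s)\Delta$ for $0\le s<r$, where $\Delta=C\log^4N$.*

By Lemma 1, these inequalities hold if $\mu_U\le N_1/(r\Delta)$ and $\mu_V\le N_2/(r\Delta)$. Some such redundancy is unavoidable, since an error cannot be detected in a row that alone carries a direction.

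**Assumption 2.** *$S_{ij}=\Omega_{ij}S^0_{ij}$, where the $\Omega_{ij}$ are independent Bernoulli variables with parameter $\rho$. The matrix $S^0$ is arbitrary and may depend on $L$, but not on $\Omega$.*

Row $i$ is *clean on $J$* if $\Omega_{ij}=0$ for all $j\in J$.

## IV. Structure of the Proposed Approach and Theoretical Result

This section develops the algorithm step by step and ends with the main theorem. All proofs are in the Appendix.

### A. Testing without decomposing

An intermediate sketch usually contains directions represented by too few lines to be corrected. We therefore never decompose it. We only ask whether a row *passes* the test $D_{iJ}\in\mathrm{RS}(D_{IJ})$.

The block $D_{IJ}$ may contain many errors. Their effect is bounded by that of deleting a small fraction of its lines, and the random factor $\theta$ makes such a deletion nearly invisible.

**Lemma 2.** *Let $I$ be a $w$-sample of rows and $J$ a $w'$-sample of columns, each of expected size at most $n$. Suppose $I,J,\Omega$ are independent.*

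1. *For every row $i$, the probability of passing is within $3\rho n$ of $\pi(i):=\mathbb P[L_{iJ}\in\mathrm{RS}(L_{IJ})]$.*
2. *If $I$ and $J$ each have rank $r$ with probability at least $1-\delta$, then for every $i,j$,*
$$\mathbb P[D_{iJ}D_{IJ}^+D_{Ij}=L_{ij}]\ge1-2\delta-6\rho n.$$

By (3), $L_{iJ}\in\mathrm{RS}(L_{IJ})$ holds exactly when $I$ spans row $i$ or $\mathrm{rk}(J)\le\mathrm{rk}(I)$. Write $\sigma(i)=\mathbb P[I\text{ spans row }i]$ and $e=\mathbb P[\mathrm{rk}(J)\le\mathrm{rk}(I)]$. Then
$$\max(e,\sigma(i))\le\pi(i)\le e+\sigma(i).\tag{4}$$
The number $e$ is unknown, but it is the same for every row. A row that passes noticeably more often than another must therefore be spanned with constant probability, and it needs no further attention.

### B. The algorithm

Fix $\varepsilon=10^{-3}$ and a sufficiently large absolute constant $C_0$. Put
$$T=\lceil C_0\log N\rceil,\quad p=\frac{\varepsilon}{T+1},\quad M=\frac{120mT}{\varepsilon},\quad H=\frac{4MT(T+1)}{p}.$$
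The algorithm has $T+1$ phases and maintains nested sets of rows $X_t$ and columns $Y_t$. Let $x^t=\mathbf 1_{X_t}/\max(|X_t|,H)$. In phase $t$:

- a *small* row sample uses the weights $w=(r/\varepsilon)x^t$;
- a *large* row sample uses the weights $w=M\sum_{\tau\le t}x^\tau$.

To keep the errors independent of earlier decisions, each phase uses its own lines. Initially all lines are *live*. In each phase, every live line joins a *pool* independently with probability $p$. Samples are $(w/p)$-samples of the pool, and the pool ceases to be live when the phase ends. Lines that never join a pool form the *reserve*.

Given the earlier phases, each sample is thus a $w$-sample of the live lines. The choice of $H$ ensures $2w_i/p\le1/(2T)$.

> **Algorithm 1: Decomposition by alternating sampling**
>
> **Input:** access to $D$, the rank $r$, and a budget $m$.
>
> **1. Initialization.** Let $X_1$ contain all rows and $Y_1$ all columns.
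>
> **2. Locating informative lines.** For $t=1,\dots,T$:
>
> **2.1** Form the pool. Run $T$ trials, each with a small row sample $I$ and a large column sample $J$. For $i\in X_t$, let $f(i)$ be the fraction of trials that row $i$ passes.
>
> **2.2** *Discard* the rows with $f(i)>\min_{X_t}f+0.1$. Let $X_{t+1}$ contain the rows of $X_t$ that are neither discarded nor pooled.
>
> **2.3** Using the same pool, obtain $Y_{t+1}$ by exchanging the roles of rows and columns.
>
> **3. Subspace learning.** In phase $T+1$, draw $T$ pairs $(I,J)$ of large samples. For live $i,j$, estimate $L_{ij}$, when needed, by the majority value of $D_{iJ}D_{IJ}^+D_{Ij}$. Estimate the block of the first pair, and find in it a nonsingular $r\times r$ submatrix $I_0\times J_0$. Estimate $L_{iJ_0}$ and $L_{I_0j}$ for all reserve $i,j$.
>
> **4. Representation learning.** Assign the reserve columns independently and uniformly to $T$ groups. In each group take the lexicographically first basis $K$ of the columns of $L_{I_0,:}$. For every row $i$, estimate $L_{iJ_0}$ by the majority value of $D_{iK}L_{I_0K}^{-1}L_{I_0J_0}$. Estimate every $L_{I_0j}$ symmetrically.
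>
> **Output:** the three factors of $L=L_{:,J_0}L_{I_0J_0}^{-1}L_{I_0,:}$.

### C. Analysis

Let $\sigma_t,\pi_t,e_t$ be the quantities in (4) for a trial of phase $t$, conditioned on the earlier phases. A row is *covered* in phase $t$ if $\sigma_\tau(i)\ge0.09$ for some $\tau\le t$. The next three lemmas assume the hypotheses of Theorem 6.

**Lemma 3.** *With probability at least $1-N^{-7}$, the following hold for rows and for columns.*

1. *At least a third of the rows outside any subspace belong to the reserve.*
2. *For $t\le T$, we have $|f(i)-\pi_t(i)|\le3\varepsilon$ on $X_t$, and every discarded row is covered.*
3. *If $\sigma_\tau(i)\ge0.09$, a fresh Bernoulli sample of the reserve with rates $2(r/\varepsilon)x^\tau$ spans row $i$ with probability at least $0.08$.*

The row side is *complete* in phase $t$ if $|X_t|\le H$ or every row of $X_t$ is covered. A complete side stays complete.

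The *level* of a complete side is $r$. The level of an incomplete side is the largest $s$ for which a small sample has rank at least $s$ with probability at least $0.1$. This is less than $r$, since otherwise every row would be covered.

**Lemma 4.** *On the event of Lemma 3, suppose the row side has level $s$ in phase $t$. With probability at least $1-N^{-9}$, a fresh large sample of the live rows has rank at least $s$. If $s<r$ and $\min(N_1,ra_{s-1})\le ma_s$, the same holds with $s+1$ in place of $s$.*

A side whose large samples exceed the level of the other side can be used to shrink that side. A tie between the levels is the only obstruction, and $\Lambda$ bounds the cost of breaking it.

**Lemma 5.** *On the event of Lemma 3, both sides are complete in phase $T+1$.*

We can now state the main result.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, and*
$$m\ge\max(r,\Lambda),\qquad \rho\le\frac{c}{m\log^2N}.$$
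*With probability at least $1-N^{-5}$, Algorithm 1 returns $L$ exactly. It reads $O(m\log^4N)$ lines of $D$ in $O(\log N)$ rounds, and uses $\tilde O(Nm^2)$ exact arithmetic operations and comparisons.*

In both examples of Section III one may take $m=3r$. Under Assumption 1, the sample size and the admissible error rate then do not depend on how small the rare clusters are.

## V. Lower Bounds on Samples and Rounds

**Theorem 7.** *Fix integers $N_1\ge a_0>\dots>a_{r-1}\ge1$ and $N_2\ge b_0>\dots>b_{r-1}\ge1$. Suppose a randomized adaptive algorithm reads at most $q$ lines. Suppose that, with $S=0$, it recovers every transversal matrix with these profiles with probability at least $1/2$.*

1. *Then $q\ge\max(r,\Gamma/2)$.*
2. *If $N_1=N_2=N$, $a_s=b_s=N2^{-s}$, and the algorithm uses $R$ rounds, then*
$$q\ge\frac{2^{\lfloor(r-1)/R\rfloor}}{2R}.$$

For every pair of profiles allowed by Assumption 1, the optimal number of lines therefore lies between $\max(r,\Gamma/2)$ and $\tilde O(r\Gamma)$. For a fixed pair, this leaves a gap of up to $\tilde O(r)$.

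In terms of $m$, the gap is only logarithmic. For $2\le r\le m\le N/\Delta$, take $a_s=b_s=N-s$ for $s<r-1$, and $a_{r-1}=b_{r-1}=\lceil N/m\rceil$. Then $\Lambda\le m$ and $\Gamma\ge m/4$.

In part 2, take $N$ a power of two and $r=\lfloor\log_2(N/\Delta)\rfloor$. Then $\Lambda\le2r$, so Algorithm 1 reads polylogarithmically many lines. Any algorithm with such a budget needs $\Omega(\log N/\log\log N)$ rounds.

**Remark 1.** Transversality cannot be omitted. Start from a matrix of rank $r-1$ with profiles $N2^{-s}$. Add $zz'^T$, where $z,z'$ are Gaussian on independent uniformly random sets of size $k=N2^{1-r}$. The new profiles lie between $N2^{-s}$ and $N2^{-s}+k$, and they end at $k$. Hence $\Gamma\le3$. Yet $N/(2k)$ lines are needed to meet the added block with probability $1/2$.

## VI. Approximately Low Rank Data

Under a Gaussian pairing, any fixed set of linearly independent rows acts as a Gaussian sketch of the RS. This gives a counterpart of Theorem 6 for full rank data without gross errors. Write $\tau_k(Z)$ for the squared Frobenius error of the best rank-$k$ approximation of $Z$.

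**Theorem 8.** *Let $L=AGB^T$, where $A,B$ are arbitrary unknown invertible matrices and $G$ has independent standard normal entries. For every $k\ge1$, an algorithm using exact arithmetic reads $O(k\log^2(2k))$ lines of $L$ in three rounds. With probability at least $0.9$, it returns $\hat L$ with $\|L-\hat L\|_F^2\le C\tau_k(L)$.*

The rank of $\hat L$ may exceed $k$ by polylogarithmic factors in $k$.

## Appendix

We begin with two tools.

**Lemma 9.** *Suppose a set of at most $N$ rows has rank $r$ and profile at least $(r-s)\Delta'$. Keep each row independently with probability $\alpha$, where $\alpha\Delta'\ge120\log N$. With probability at least $1-N^{-10}$, at least an $\alpha/2$ fraction of the rows outside every subspace is kept. In particular, the kept rows have rank $r$.*

*Proof.* It suffices to consider proper subspaces $W$ spanned by rows. For $j\ge1$, we count those that miss at least $j\Delta'$ but fewer than $(j+1)\Delta'$ rows.

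Starting from $\{0\}$, add uniformly random rows from outside the current span while its codimension exceeds $j+1$. At codimension $d$ there are at least $d\Delta'$ choices. All chosen rows therefore lie in a given $W$ with probability at least
$$\prod_{d=j+2}^r\Big(1-\frac{j+1}{d}\Big)\ge N^{-(j+1)}.$$
In that case $W$ is obtained by adding at most $j$ more rows. The number of such subspaces is thus at most $N^{j+1}(N+1)^j\le N^{4j}$.

By the Chernoff bound, each fails with probability at most $e^{-\alpha j\Delta'/8}\le N^{-15j}$. Summing over $j$ proves the claim. ∎

**Lemma 10.** *Let $Z=(Z_v)$ be finitely many independent variables, and let $\xi$ be independent of $Z$. Suppose $g(\xi,Z)\in[0,1]$ depends on $Z$ only through the coordinates in a set $E(\xi)$, with $\mathbb P[v\in E(\xi)]\le1/T$ for every $v$. Then $\phi(Z)=\mathbb E_\xi g(\xi,Z)$ satisfies*
$$\mathbb P[|\phi-\mathbb E\phi|>\varepsilon]\le2e^{-2\varepsilon^2T}.$$

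*Proof.* Write $\phi=\sum_E\omega_Eg_E$, where $\omega_E=\mathbb P[E(\xi)=E]$ and $g_E\in[0,1]$ depends only on $Z_E$.

Finner's inequality [16] states that $\mathbb E\prod h_E^{\beta_E}\le\prod(\mathbb Eh_E)^{\beta_E}$ for nonnegative functions $h_E(Z_E)$ and nonnegative weights satisfying $\sum_{E\ni v}\beta_E\le1$ for all $v$. Take $\beta_E=T\omega_E$ and $h_E=e^{\lambda(g_E-\mathbb Eg_E)}$. Hoeffding's lemma gives
$$\mathbb Ee^{\lambda T(\phi-\mathbb E\phi)}\le e^{T\lambda^2/8}.$$
Apply Markov's inequality with $\lambda=\pm4\varepsilon$. ∎

We choose $C_0$ so that $4e^{-2\varepsilon^2T}\le N^{-12}$. Every sample has expected size at most $n=2M(T+1)$, and we choose $c$ in Theorem 6 so that $3\rho n\le\varepsilon$. Finally, we choose $C$ in Assumption 1 so that
$$\frac{M}{2H}\cdot\frac\Delta3\ge120\log N.\tag{5}$$
This is possible because $M/(2H)=\varepsilon/(8T(T+1)^2)$. Since $\Delta\le N$, it also forces $N$ to be large and $T\le N$.

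### Proof of Lemma 1

For part 1, fix $I,J$ and let $k$ be the smaller of the ranks of $U_I$ and $V_J$. Some $G$ gives $U_IGV_J^T$ rank $k$, so one of its $k\times k$ minors is a nonzero polynomial in $G$. There are finitely many pairs $I,J$, and almost every $G$ is invertible.

For part 2, let $u_i$ be the rows of an orthonormal basis $U$. If $\dim W=s$, then
$$r-s=\sum_{u_i\notin W}\|P_{W^\perp}u_i\|^2,$$
and each term is at most $\mu_Ur/N_1$. This bounds $a_s$. The other inequalities follow from (2). ∎

### Proof of Lemma 2

Deleting each element of a $w$-sample independently with probability $\eta$ replaces $\theta$ by $(1-\eta)\theta$. Hence
$$\text{this deletion changes the law of the sample by at most }2\eta\text{ in total variation.}\tag{6}$$

Let $I'$ contain the rows of $I$ that are clean on $J$, and let $J'$ contain the columns of $J$ that are clean on $I$. Given $J$, the set $I'$ arises by such a deletion with $\eta\le\rho|J|$. The laws of $(I',J)$ and $(I,J)$ are therefore within $2\rho n$. The same holds for $(I,J')$ and $(I,J)$.

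*Part 1.* Row $i$ is clean on $J$ except with probability $\rho n$. When it is clean,
$$L_{iJ}\in\mathrm{RS}(L_{I'J})\ \Rightarrow\ D_{iJ}\in\mathrm{RS}(D_{IJ})\ \Rightarrow\ L_{iJ'}\in\mathrm{RS}(L_{IJ'}).$$
The first and last events have probabilities within $2\rho n$ of $\pi(i)$.

*Part 2.* Except with probability $2\delta+6\rho n$, row $i$ is clean on $J$, column $j$ is clean on $I$, and $\mathrm{rk}(I')=\mathrm{rk}(J')=r$. Choose $x$ supported on $I'$ and $y$ supported on $J'$ with
$$L_{i,:}=x^TL_{I,:},\qquad L_{:,j}=L_{:,J}y.$$
Then $D_{iJ}=x^TD_{IJ}$ and $D_{Ij}=D_{IJ}y$. Consequently,
$$D_{iJ}D_{IJ}^+D_{Ij}=x^TD_{IJ}y=x^TL_{IJ}y=L_{ij}.\qquad∎$$

### Proof of Lemma 3

*Part 1.* Lines belong to the reserve independently, with probability $(1-p)^{T+1}\ge1-\varepsilon$. Apply Lemma 9.

*Part 2.* Condition on the phases before $t$. Only lines of earlier pools have been read. The variables $\Omega_{ij}$ with both $i$ and $j$ live therefore retain their original law.

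Realize a trial in two steps. First draw the two factors $\theta$, and select *candidates* among the live lines with rates $\theta w/p$. Call this randomness $\xi$. Then intersect the candidates with the pool.

Let $Z$ consist of the pool indicators and the live error indicators. The outcome for row $i$ depends only on the pool indicators of candidates and the errors in candidate lines. Each coordinate of $Z$ is involved with probability at most $1/T$.

We now have three approximations, each accurate to $\varepsilon$:

- The passing probability is close to $\pi_t(i)$, by Lemma 2.
- The passing probability given $Z$ is close to its mean, by Lemma 10.
- The frequency $f(i)$ is close to the passing probability given $Z$, by Hoeffding's inequality, since the trials are independent given $Z$.

Together they fail with probability at most $N^{-12}$ for each line and phase. When they all hold, (4) gives $\min f\ge e_t-3\varepsilon$. A discarded row then satisfies
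$$\sigma_t(i)\ge\pi_t(i)-e_t>0.1-6\varepsilon>0.09.$$

*Part 3.* Condition on the phases before $\tau$. The live rows belong to the reserve independently, each with the same probability, which is at least $1-\varepsilon$. Let $I$ be an auxiliary small sample of the live rows, independent of the reserve. Let $\phi$ be the probability, given the reserve, that the reserve rows of $I$ span row $i$.

By (6), $\mathbb E\phi\ge\sigma_\tau(i)-2\varepsilon$. Each row belongs to $I$ with probability at most $1/T$. Lemma 10 thus gives $\phi\ge0.08$, except with probability $N^{-12}$. Raising $\theta$ to 2 can only increase $\phi$.

A union bound over lines and phases completes the proof. ∎

### Proof of Lemma 4

Fix an outcome on which Lemma 3 holds. All probabilities below concern fresh samples of the rows that are live in phase $t$. These rows include the reserve.

Since $2rT/\varepsilon\le M/2$, a large sample stochastically dominates the union of two independent sets:

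- $I_1$, the union over $\tau\le t$ of $T$ independent Bernoulli samples with rates $2(r/\varepsilon)x^\tau$;
- $I_2$, a Bernoulli sample with rates $(M/2)x^t$.

Let $W$ be the span of $I_1$. By part 3 of Lemma 3, $W$ contains every covered row, except with probability $N(0.92)^T$. A reserve row can leave the sets $X_\tau$ only by being discarded. Part 2 of Lemma 3 then shows that
$$\text{every reserve row outside }W\text{ belongs to }X_t.\tag{7}$$

*Complete side.* The reserve has profile at least $(r-s')\Delta/3$ at each dimension $s'<r$. If every row of $X_t$ is covered, then $W$ contains the reserve and has dimension $r$.

If $|X_t|\le H$, then $I_2$ has rate $M/(2H)$ on $X_t$. Extend it at the same rate to the remaining reserve rows. By (7), this does not change the span of $I_1\cup I_2$. By (5) and Lemma 9, the extended sample has rank $r$, except with probability $N^{-10}$.

*Incomplete side.* Now $|X_t|>H$. Each of the $T$ samples with $\tau=t$ has rank at least $s$ with probability at least $0.1$. Hence $\dim W\ge s$, except with probability $(0.9)^T$.

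If $s\ge1$, a sample of rank at least $s$ must contain one of the $a_{s-1}$ rows outside an optimal $(s-1)$-dimensional subspace. The definition of the level therefore gives
$$0.1\le\frac{2ra_{s-1}}{\varepsilon|X_t|}.$$
Also $|X_t|\le N_1=a_{-1}$. Under the additional hypothesis of the lemma, it follows for every $s\ge0$ that
$$|X_t|\le\frac{20}{\varepsilon}\min(N_1,ra_{s-1})\le\frac{20ma_s}{\varepsilon}.$$

Suppose $\dim W=s$. By (7) and part 1 of Lemma 3, at least $a_s/3$ rows of $X_t$ lie outside $W$. The probability that $I_2$ misses all of them is at most
$$\exp\Big(-\frac{Ma_s}{6|X_t|}\Big)\le e^{-T}.$$
In each case the failure probabilities sum to at most $N^{-9}$. ∎

### Proof of Lemma 5

Consider a phase $t\le T$ in which some side is incomplete, and let $s<r$ be the smaller level.

If the levels differ, Lemma 4 shows that large samples of the higher side have rank above $s$, with probability at least $1-N^{-9}$. If the levels are equal, then $m\ge\Lambda$ means that one side satisfies the additional hypothesis of Lemma 4. Its large samples have the same property.

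By symmetry, we may thus assume that the row side has level $s$ and that large column samples have rank above $s$ with that probability. Hence $e_t\le0.1+N^{-9}$.

The set $X_t$ contains an uncovered row, for which (4) gives $\pi_t\le0.2$. Every row that is not discarded therefore satisfies
$$\sigma_t(i)\le\pi_t(i)\le0.3+6\varepsilon<\tfrac12.$$

For a Bernoulli sample $I$ of $X_t$ with constant rate $\alpha$,
$$\alpha\sum_{i\in X_t}\mathbb P[I\text{ does not span }i]\le\mathbb E\,\#\{i\in I:I\setminus\{i\}\text{ does not span }i\}\le r.$$
Small samples have $\alpha\ge r/(\varepsilon|X_t|)$. Thus $\sum_{i\in X_t}(1-\sigma_t(i))\le\varepsilon|X_t|$, and so $|X_{t+1}|\le2\varepsilon|X_t|$.

Each such phase at least halves a set of size greater than $H$. There are at most $2\log_2N<T$ such phases. ∎

### Proof of Theorem 6

By Lemmas 3–5, with probability at least $1-N^{-7}$ the first $T$ phases have the following property. A fresh large sample of either side in phase $T+1$ has rank $r$ with probability at least $1-N^{-9}$. This property depends only on those $T$ phases, so we may condition on any history that has it.

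*Step 3.* Fix live $i,j$. By Lemma 2, each trial gives $L_{ij}$ with probability at least $1-3\varepsilon$. Apply Lemma 10 and Hoeffding's inequality as in part 2 of Lemma 3. At least a $1-5\varepsilon$ fraction of the trials is correct, except with probability $N^{-12}$.

A union bound covers all live entries. Both samples of the first pair have rank $r$, except with probability $2N^{-9}$. Step 3 then finds $I_0,J_0$, and all its estimates are exact.

*Step 4.* By Lemma 9 with $\alpha=1/T$, all row and column groups have rank $r$, except with probability $2TN^{-10}$.

The columns of $L_{I_0,:}$ have the same linear dependencies as those of $L$. The chosen bases $K$ therefore coincide with sets determined by $L$, the pools and the groups alone. These sets are disjoint and independent of $\Omega$.

For a fixed row $i$, the $T$ bases are clean independently, each with probability at least $1-\rho r\ge1-\varepsilon$. A clean basis gives
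$$D_{iK}L_{I_0K}^{-1}L_{I_0J_0}=L_{iJ_0}.$$
By Hoeffding's inequality, the majority is wrong with probability at most $N^{-12}$. The same holds for every column. Hence the output equals $L$.

*Cost.* There are $O(T^2)$ samples. By the Chernoff bound, each has at most $2n=O(m\log^2N)$ lines, except with probability $e^{-T}$. Step 4 reads $2rT$ more lines. The total is $O(m\log^4N)$ lines in $T+2$ rounds.

Each trial requires Gaussian elimination and matrix products costing $O(Nn^2)$ operations. Steps 3 and 4 cost $O(TNn^2)$ in total. All failure probabilities sum to less than $N^{-5}$. ∎

### Proof of Theorem 7

*The ensemble.* Let $R_0$ be the set of all rows. For $t=1,\dots,r$, choose $R_t$ uniformly among the subsets of $R_{t-1}$ of size $a_{t-1}$. Let $u_t$ have independent standard normal entries on $R_t$ and zeros elsewhere. Define column sets $C_t$ and vectors $v_t$ independently in the same way. Put
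$$L^{(s)}=\sum_{t\le s}u_tv_t^T,\qquad L=L^{(r)}=UV^T.$$

*Its profiles are the prescribed ones.* Almost surely, exactly $a_s$ rows of $U$ lie outside the span of the first $s$ coordinate vectors.

Conversely, take any $N_1-a_s+1$ rows. For $t\le s+1$, at least $a_{t-1}-a_s+1\ge s+2-t$ of them belong to $R_t$. We can thus choose among them distinct rows from $R_{s+1},\dots,R_1$. Their minor on the first $s+1$ coordinates is a nonzero polynomial in the Gaussian entries, so it is almost surely nonzero. Hence no $s$-dimensional subspace misses fewer than $a_s$ rows.

*It is transversal.* Condition on the sets. By Lemma 1 and Fubini's theorem, there is a fixed $G$ with nonzero leading principal minors for which $UGV^T$ is almost surely transversal. Write $G=G_1G_2^T$ with invertible lower triangular factors.

The supports are nested, so $U\mapsto UG_1$ is an invertible linear map on the space of matrices with those supports. The same holds for $V\mapsto VG_2$. These maps preserve null sets, so $UV^T$ is almost surely transversal.

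*Part 1.* Choose $s$ attaining $\Gamma$, and run the algorithm on $L^{(s)}$. Each line it reads belongs to $R_{s+1}$ or $C_{s+1}$ with probability at most $1/\Gamma$.

If none does, the run on $L$ is identical. Its output is then correct with probability zero, because the law of $L$ given $L^{(s)}$ has no atoms. Thus $q/\Gamma\ge1/2$.

For the bound $q\ge r$, reveal $U,V$ and use $UGV^T$ with Gaussian $G$. A line reveals $x^TG$ or $Gy$ for a single vector $x$ or $y$. After fewer than $r$ lines, the conditional law of $G$ is Gaussian on an affine space of positive dimension. Exact recovery then has probability zero.

*Part 2.* Let $h=\lfloor(r-1)/R\rfloor$. Call round $k$ *slow* if its lines avoid $R_{kh+1}$ and $C_{kh+1}$.

If the first $k$ rounds are slow, their answers agree with $L^{(kh)}$. The lines of round $k+1$ are then those that would be chosen on input $L^{(kh)}$. Each such line belongs to $R_{(k+1)h+1}$ or $C_{(k+1)h+1}$ with probability at most $2^{-h}$.

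All rounds are therefore slow, except with probability $Rq2^{-h}$. Since $Rh<r$, the output is almost surely wrong when they are. Hence $Rq2^{-h}\ge1/2$. ∎

### Proof of Theorem 8

We use two known facts.

**(F1)** [18, proof of Theorem 10.5]. Let $Z$ be fixed and let $K$ be standard Gaussian with $2h+1$ columns, where $h\ge2$. If $P$ projects onto the CS of $ZK$, then $\mathbb E\|(\mathrm I-P)Z\|_F^2\le2\tau_h(Z)$.

**(F2)** [19], [20]. Let $Q$ have $t$ orthonormal columns. Let $\Phi$ sample and rescale $O(t\log(2t))$ coordinates according to the leverage scores of $Q$, and put $\Pi=Q(\Phi Q)^+\Phi$. For fixed $Z$, with probability at least $0.99$,
$$\Pi Q=Q,\qquad\|(\mathrm I-\Pi)Z\|_F^2\le2\|(\mathrm I-QQ^T)Z\|_F^2.$$

Let $h=160000k$ and $t=2h+1$. If $\min(N_1,N_2)<2t$, read the whole matrix. Otherwise proceed in three rounds.

1. Read the first $t$ rows, and let $Q$ be an orthonormal basis of their span.
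2. Draw $\Pi$ from (F2) and read the sampled columns $J$. Add arbitrary columns if needed, so that $|J|\ge2t$.
3. Draw $\Pi'$ from (F2) for the CS of $L_{:,J}$. Read the sampled rows and return $\hat L=\Pi'L$.

*Upper bound on the error.* By rotation invariance, we may assume that the first $t$ rows of $A$ are supported on the first $t$ coordinates. Write
$$L=A_0G_0B^T+A_1G_1B^T,$$
where $G_0$ holds the first $t$ rows of $G$. Then $Q$ spans the CS of $BG_0^T$. By (F1), Markov's inequality and (F2), with probability at least $0.98$,
$$G_0B^T(\mathrm I-\Pi)^T=0,\qquad\|(\mathrm I-\Pi)B\|_F^2\le400\,\tau_h(B).$$

Condition on $G_0$ and the column sample. Choose a matrix $Y$ with $t$ columns supported on $J$, such that $G_0B^TY=0$ and $E=B^TY$ has orthonormal columns. Let $P$ project onto the CS of $LY=A_1G_1E$.

The columns of $L\Pi^T+PL(\mathrm I-\Pi)^T$ lie in the CS of $L_{:,J}$. This matrix differs from $L$ by
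$$(\mathrm I-P)A_1G_1(\mathrm I-EE^T)B^T(\mathrm I-\Pi)^T.$$
The matrix $G_1E$ is standard Gaussian and independent of $G_1(\mathrm I-EE^T)$. By (F1), the expected squared Frobenius norm of the difference is at most $2\tau_h(A_1)\cdot400\,\tau_h(B)$. Moreover, $\tau_h(A_1)\le\tau_h(A)$.

Markov's inequality and (F2) now give, with total probability at least $0.96$,
$$\|L-\hat L\|_F^2\le C\,\tau_h(A)\tau_h(B).$$

*Lower bound on the optimum.* Form $A'$ and $B'$ by capping the singular values of $A$ and $B$ at their $h$-th largest values. Then $\|A'\|_F^2\ge\max(h\|A'\|^2,\tau_h(A))$, and likewise for $B'$.

The matrix $L'=A'GB'^T$ is obtained from $L$ by contractions on both sides. Hence
$$\tau_k(L)\ge\tau_k(L')\ge\|L'\|_F^2-k\|L'\|^2.$$
Put $F=\|A'\|_F\|B'\|_F$. The variable $\|L'\|_F^2$ has mean $F^2$ and variance at most $2F^4/h^2$. Also, by [18, Proposition 10.1],
$$\mathbb E\|L'\|\le\|A'\|\|B'\|_F+\|A'\|_F\|B'\|\le2F/\sqrt h.$$
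With probability at least $0.98$, both $\|L'\|_F^2\ge F^2/2$ and $\|L'\|\le200F/\sqrt h$. In that case
$$\tau_k(L)\ge F^2/4\ge\tau_h(A)\tau_h(B)/4.$$
Combining the two bounds proves the theorem. ∎
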